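# On entropic representability of matroids with bounded error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies representations of matroids by random variables on an alphabet of size $q$ whose joint entropies are correct up to an additive constant. Kühne and Yashfe proved that exact representability is undecidable. We show that it remains undecidable in rank three under two simultaneous promises. First, the matroid has representations for all $q$ whose error is bounded by a constant depending only on the matroid. Second, either the matroid is entropic, or for every $q$ the error is at least an absolute positive constant. As an application, no algorithm separates access structures with an ideal secret sharing scheme from those with no scheme of ideal size and sufficiently small constant statistical error. The proof combines a rounding theorem for partial Dowling geometries with matrix models of a Baumslag–Solitar group whose relation fails only in rank two.

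## 1. Introduction

### 1.1. Main results

A *matroid* records which subsets of a finite configuration are independent. It is *entropic* if the configuration can be built from discrete random variables, with rank proportional to joint entropy. Kühne and Yashfe [KY] proved that no algorithm recognizes entropic matroids. They proved the same for *almost multilinear* matroids, which subspace arrangements approximate with vanishing relative error. This article investigates the range between these two notions in which the error is a bounded number of bits.

Let $M$ be a matroid on $E$ with rank function $r$, and let $q\ge2$. Define
$$\operatorname{err}_M(q)=\min_X\ \max_{A\subseteq E}\ \bigl|H(X_A)-r(A)\log_2 q\bigr|,$$
where $X=(X_p)_{p\in E}$ ranges over families of random variables with values in $[q]=\{1,\dots,q\}$. A connected matroid of rank at least two is entropic exactly when $\operatorname{err}_M(q)=0$ for some $q$ [KY, Theorem 4.4].

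There is a combinatorial counterpart. An *$M$-code* is a subset of $[q]^E$ in which any two words agree on a flat of $M$. Let $\operatorname{ex}_M(q)$ be the largest size of an $M$-code. Then $\operatorname{ex}_M(q)\le q^{r(E)}$, and the codes attaining this bound are the almost affine codes with matroid $M$ [SA98].

**Problem 1.1.** For a fixed $\varepsilon>0$, the *entropic gap problem* is the following.

- **Instance.** A matroid $M$ of rank three for which $\operatorname{err}_M$ is a bounded function, and which either is entropic or satisfies $\operatorname{err}_M(q)\ge\varepsilon$ for all $q\ge 2$.
- **Question.** Is $M$ entropic?

Our main result says that this problem is undecidable for small $\varepsilon$. The matroids involved are the partial Dowling geometries of [KY], recalled in Section 2.

**Theorem 1.2.** *There are an absolute constant $\varepsilon_0>0$ and an algorithm that turns a finitely presented group $G$ and a word $h$ into a partial Dowling geometry $M$ of rank three with the following properties.*

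*(a) If $h$ is nontrivial in some finite quotient of $G$, then $M$ is multilinear over a finite field. Hence $\operatorname{err}_M(q)=0$ and $\operatorname{ex}_M(q)=q^3$ for infinitely many $q$.*

*(b) Otherwise $\operatorname{err}_M(q)\ge\varepsilon_0$ and $\operatorname{ex}_M(q)\le(1-\varepsilon_0)q^3$ for all $q\ge2$.*

*(c) In both cases $M$ is almost multilinear over every field of positive characteristic. There is also a constant $K$, depending on $M$, such that $\operatorname{err}_M(q)\le K$ and $\operatorname{ex}_M(q)\ge2^{-K}q^3$ for all $q\ge2$.*

*In particular, the entropic gap problem with $\varepsilon=\varepsilon_0$ is undecidable.*

So even for matroids known to satisfy $\operatorname{ex}_M(q)=\Theta(q^3)$, no algorithm approximates $\limsup_q \operatorname{ex}_M(q)/q^3$ to within $\varepsilon_0/3$. Part (b) rests on a statement about all partial Dowling geometries, with a threshold independent of their size.

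**Theorem 1.3.** *If a partial Dowling geometry of rank three satisfies $\operatorname{err}_M(q)<\varepsilon_0$ for a single $q\ge2$, then it is entropic.*

By Theorem 1.2(c), this hypothesis cannot be replaced by boundedness of $\operatorname{err}_M$. In higher rank the gap grows exponentially.

**Corollary 1.4.** *For each $k\ge1$, no algorithm separates the loopless matroids of rank $3k$ with $\sup_q\operatorname{ex}_M(q)/q^{3k}=1$ from those for which this supremum is at most $(1-\varepsilon_0)^k$.*

Two constant words show that the supremum is always at least $2^{1-3k}$. The corollary is therefore optimal up to the base of the exponential.

### 1.2. Statistical secret sharing

The results of [KY] imply that it is undecidable whether an access structure has an ideal scheme, where correctness and privacy must be perfect. We allow errors in both. Call a scheme *$\varepsilon$-ideal* if:

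- the secret is uniform on $q\ge2$ values, and each share takes at most $(1+\varepsilon)q$ values;
- each authorized set recovers the secret with probability at least $1-\varepsilon$;
- for each unauthorized set, the joint law of its shares and the secret is within total variation distance $\varepsilon$ of the product of the two marginals.

**Theorem 1.5.** *For some absolute $\varepsilon>0$, no algorithm separates access structures with an ideal scheme from those with no $\varepsilon$-ideal scheme. This holds even if all minimal authorized sets have size three, and the structure is promised to have perfect schemes with arbitrarily long secrets whose shares exceed the secret by a bounded number of bits (the bound depending on the structure).*

### 1.3. Related work

The reduction in [KY] produces a finite list of matroids and says nothing about approximate representations of the non-entropic ones. Yashfe [Yas25] proved that almost entropic representability is undecidable. Kupavskii and Terekhov [KT26] deduced that the exponent of $\operatorname{ex}_M(q)$ cannot be computed. Validity of linear information inequalities was recently shown to be undecidable as well [Pre26]. These three results concern entropy up to scaling, and do not see a bounded additive error. For all our instances the matroid is almost entropic and the exponent is three.

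Theorem 1.3 fails for general matroids. The direct sum of the Fano and non-Fano matroids is not entropic, although its error tends to zero along powers of two; see [Mat07, BL08]. Relaxations of ideal secret sharing are studied in [KKP23].

Several ingredients are adapted from earlier work. Matúš [Mat99] showed that exact representations of $M(K_4)$ come from groups. That an almost associative operation is close to a group was shown by Levi; see the discussion in [GL20]. Clustering nearby permutations into a finite group is an idea used by Kun and Thom [KT19]. The linear maps in Section 4 and the commutator in Section 5 follow [KY], and Section 7 is a robust form of an argument of Brickell and Davenport [BD91].

### 1.4. Methods and structure of the article

We attach to $(G,h)$ a test word $w_0$ that can be made nontrivial in two ways. One uses $h$. The other uses an element of the Baumslag–Solitar group $BS(2,3)$ that dies in every finite quotient, but survives in matrix models whose relation fails in bounded rank. The first way gives exact representations and the second gives representations with bounded error. The matroid must be the same for both, so we encode the presentation in a form that exposes only the word $w_0$.

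The paper is organized as follows.

1. Section 2 collects definitions and elementary lemmas.
2. Section 3 proves the rounding theorem.
3. Section 4 builds a matroid from a presentation and a word. It takes the place of the scrambling construction of [KY].
4. Section 5 constructs the matrix models.
5. Sections 6 and 7 prove the results stated above.

## 2. Preliminaries

### 2.1. Partial Dowling geometries

A *symmetric triangular presentation* $\langle S\mid R\rangle$ has a finite set $S$ with an involution $s\mapsto s^{-1}$ and an element $e=e^{-1}$. The set $R$ consists of words of length three, is closed under cyclic shifts and inversion, and contains $ss^{-1}e$ for all $s\in S$. We always assume that the first two letters of a relator determine the third.

Its *partial Dowling geometry* is the simple matroid of rank three on
$$E=\{b_1,b_2,b_3\}\cup\{s_i : s\in S,\ i=1,2,3\},$$
with indices taken modulo three. Its lines with at least three points are the *sides* $\{b_i,b_{i+1}\}\cup\{s_i:s\in S\}$ and the triples $\{s_1,s'_2,s''_3\}$ with $s''s's\in R$. Shifting indices is an automorphism.

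For $A\subseteq E$, form a graph on $\{1,2,3\}$ with an edge from $i$ to $i+1$ for each $s_i\in A$. Mark the vertex $i$ if $b_i\in A$. A component is *balanced* if it has no marked vertex, no parallel edges, and no triangle other than a line of the matroid. Inspection of the lines gives the frame matroid formula [Zas91]
$$r(A)=3-\#\{\text{balanced components}\}.\tag{1}$$

### 2.2. Approximate representations

All random variables take finitely many values, and distances between their laws are in total variation unless stated otherwise. We say that $V$ is *$\eta$-determined* by $U$ if some function of $U$ differs from $V$ with probability at most $\eta$. We say that $V$ is *$\eta$-uniform given $Z$* if $(V,Z)$ is within $\eta$ of $(V',Z)$, where $V'$ is uniform and independent of $Z$.

**Definition 2.1.** An *$\varepsilon$-representation of degree $q\ge 2$* of a simple matroid of rank three is a family $(X_p)_{p\in E}$ with values in sets of size $q$ such that:

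- for each basis $B$, the law of $X_B$ is within $\varepsilon$ of uniform;
- in each collinear triple, each variable is $\varepsilon$-determined by the other two.

**Lemma 2.2.** *Let $M$ be simple of rank three.*

*(a) If $\operatorname{err}_M(q)\le\eta\le1/4$, then $M$ has a $\sqrt\eta$-representation of degree $q$.*

*(b) If $\operatorname{ex}_M(q)\ge2^{-K}q^3$, then $\operatorname{err}_M(q)\le K$.*

*Proof.* (a) For bases, apply Pinsker's inequality. In a collinear triple, the entropy of one variable given the other two is at most $2\eta$. This conditional entropy bounds the probability that the most likely value is wrong.

(b) Let $X$ be a uniform word of a largest code. The restriction $X_A$ is determined by $r(A)$ coordinates. Together with $3-r(A)$ further coordinates it determines $X$. Hence $r(A)\log_2q-K\le H(X_A)\le r(A)\log_2q$. ∎

**Lemma 2.3.** *Let $U,V$ take values in sets of equal size, and let each be $\eta$-determined by the other together with $Z$. Then there are bijections $\phi_z$ with $\Pr[V\ne\phi_Z(U)]\le2\eta$.*

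*Proof.* Let $f(U,Z)$ and $g(V,Z)$ be the two determining functions. The map $f(\cdot,z)$ is injective on $\{u:g(f(u,z),z)=u\}$. Extend this restriction to a bijection. ∎

**Lemma 2.4.** *Let $U,V$ take values in sets of sizes $n,m$ with $n\le(1+\eta)m$. Suppose that $V$ is $\eta$-determined by $(U,Z)$ and is $\eta$-uniform given $Z$. Then $U$ is $O(\eta)$-determined by $(V,Z)$ and is $O(\eta)$-uniform given $Z$.*

*Proof.* Let $f(U,Z)$ be the determining function. Let $\eta_z$ be the distance from uniform of its law given $Z=z$, so that $\mathbb E\eta_Z\le2\eta$. The map $f(\cdot,z)$ misses at most $\eta_zm$ values, so at most $(\eta+\eta_z)m$ values have several preimages. Thus it restricts to a bijection, with no other preimages, between sets of size at least $(1-\eta-2\eta_z)m$. Given $Z=z$, both conclusions follow with error $O(\eta+\eta_z)$. Now average over $z$. ∎

### 2.3. Results used without proof

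- **Slobodskoi [Slo81].** It is undecidable whether a given word is nontrivial in some finite quotient of a given finitely presented group.
- **Ben-Or, Coppersmith, Luby and Rubinfeld [BCLR08].** Suppose a map $f$ between finite groups violates $f(xy)=f(x)f(y)$ for a fraction $\eta<1/10$ of all pairs. Then $f$ differs from a homomorphism on a fraction at most $2\eta$ of its domain.
- **Borel [Bor83].** Over any algebraically closed field, the word map $\mathrm{SL}_2^d\to\mathrm{SL}_2$ of a nontrivial element of the free group of rank $d$ is dominant.
- **Three primes in a progression [Ayo53].** For fixed odd $P$, every sufficiently large odd integer congruent to $-3$ modulo $P$ is a sum of three primes congruent to $-1$ modulo $P$.

## 3. Rounding approximate representations

**Theorem 3.1.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Suppose the partial Dowling geometry of $\langle S\mid R\rangle$ has an $\varepsilon$-representation of degree $q$, where $0<\varepsilon\le\varepsilon_1$. Then there are a nontrivial finite group $N$ of order $(1+O(\sqrt\varepsilon))q$ and automorphisms $\theta_s$ of $N$, for $s\in S$, such that:*

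*(a) for uniform $(x_1,x_2,x_3)\in N^3$, the variables $Y_{b_i}=x_i$ and $Y_{s_i}=x_{i+1}\theta_s(x_i)^{-1}$ satisfy $H(Y_A)=r(A)\log_2|N|$ for all $A\subseteq E$;*

*(b) $\theta_e=\mathrm{id}$, and $\theta_{s''}\theta_{s'}\theta_s=\mathrm{id}$ if and only if $s''s's\in R$.*

Put $\delta=\sqrt\varepsilon$, which we assume to be small. In this section, *usually* means with probability $1-O(\delta)$, and *nearly uniform* means within $O(\delta)$ of uniform. We write $U\equiv V$ if each variable is $O(\delta)$-determined by the other. Every probabilistic estimate involves a bounded number of points, so all implied constants are absolute.

### 3.1. The group

**Lemma 3.2.** *There are a finite group $N$ of order $(1+O(\delta))q$ and a nearly uniform random triple $(x_1,x_2,x_3)\in N^3$ with $X_{b_i}\equiv x_i$ and $X_{e_i}\equiv x_{i+1}x_i^{-1}$ for all $i$.*

*Proof.* Write $x,y,z,u,v,w$ for the variables at $b_1,b_2,b_3,e_1,e_2,e_3$. By Definition 2.1 and Lemma 2.3 there are bijections $\alpha_u,\beta_v,\gamma_w$ and functions $F$ and $*$ such that, with probability $1-O(\varepsilon)$,
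$$y=\alpha_ux,\qquad z=\beta_vy,\qquad z=\gamma_wx,\qquad u=F(x,y),\qquad w=u*v.$$

*An almost invariant family of permutations.* Let $d$ be the normalized Hamming distance between bijections. For laws of random bijections, let $W$ be the least expected value of $d$ over all couplings. Both metrics are invariant under composition on either side. Let $\mathcal A,\mathcal B,\mathcal C$ be the laws of $\alpha_u,\beta_v,\gamma_w$ for uniform indices.

The tuples $(x,u,v)$, $(u,w)$ and $(v,w)$ are within $\varepsilon$ of uniform. So for independent uniform indices $u,v$ we have $\mathbb E\,d(\beta_v\alpha_u,\gamma_{u*v})=O(\varepsilon)$, and $u*v$ is $O(\varepsilon)$-uniform given either index. Therefore
$$\mathbb E_v\,W(\beta_v\mathcal A,\mathcal C)=O(\varepsilon),\qquad \mathbb E_u\,W(\mathcal B\alpha_u,\mathcal C)=O(\varepsilon).$$
Choose $v_0$ and $u_0$ at which these distances are $O(\varepsilon)$. Identify the alphabets of $x,y,z$ with one set $\Omega$ so that $\alpha_{u_0}=\beta_{v_0}=\mathrm{id}$. Then $\mathcal A,\mathcal B,\mathcal C$ are within $W$-distance $O(\varepsilon)$ of each other.

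For a permutation $g$ of $\Omega$ put $\|g\|=W(g\mathcal A,\mathcal A)$. This function is subadditive, invariant under inversion, and $1$-Lipschitz for $d$. We have $\mathbb E\|\beta_v\|=O(\varepsilon)$, and hence $\mathbb E\|\alpha_u\|=O(\varepsilon)$.

Call an index $u$ *good* if $\|\alpha_u\|\le\delta$ and $F(x,\alpha_ux)=u$ for at least nine tenths of all $x\in\Omega$. A uniform index is usually good. Distinct good indices satisfy $d(\alpha_u,\alpha_{u'})\ge4/5$.

*Clustering.* Given $g$, couple uniform indices $u,u'$ so that $\mathbb E\,d(g\alpha_u,\alpha_{u'})=\|g\|$. Both are good with probability at least $1/2$. So some good pair satisfies $d(g\alpha_u,\alpha_{u'})\le2\|g\|$. This has two consequences.

1. The permutation $g$ is within $2\|g\|$ of $\alpha_{u'}\alpha_u^{-1}$, which lies in $\Pi=\{f:\|f\|\le2\delta\}$.
2. Either $d(g,\mathrm{id})\le2\|g\|$ or $d(g,\mathrm{id})\ge4/5-2\|g\|$, according as $u=u'$ or not.

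By the second, two elements of $\Pi$ are at distance at most $8\delta$ or more than $1/2$. So $\Pi$ splits into clusters of diameter at most $8\delta$. Let $N$ be the set of clusters. By the first, a product of two elements of $\Pi$ lies within $8\delta$ of a cluster. This defines a multiplication on $N$. It is well defined and satisfies the group axioms, because all discrepancies are $O(\delta)$ and distinct clusters are more than $1/2$ apart.

Choose representatives $\hat n\in\Pi$ for $n\in N$, using $\alpha_u$ for the cluster $[\alpha_u]$ of a good index. Then $d(\hat m\hat n,\widehat{mn})=O(\delta)$.

Let $N_0$ be the set of clusters of good indices, so $(1-O(\delta))q\le|N_0|\le q$. In the coupling for $g=\hat n$, usually both indices are good and $d(\hat n\alpha_u,\alpha_{u'})\le1/10$. In that case $n[\alpha_u]=[\alpha_{u'}]$. Hence $|nN_0\cap N_0|\ge(1-O(\delta))q$ for every $n\in N$. Summing over $n$ gives $|N_0|^2\ge(1-O(\delta))q|N|$. Thus $|N|=(1+O(\delta))q$.

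*Coordinates.* By averaging, choose $x_0\in\Omega$ such that usually $F(x_0,\alpha_ux_0)=u$ and usually $\hat m\hat nx_0=\widehat{mn}\,x_0$, for uniform $u,m,n$. By the first property, $n\mapsto\hat nx_0$ is injective on $(1-O(\delta))q$ elements. Let $\xi:\Omega\to N$ invert it there. By the second property, for independent uniform $x$ and $u$, usually
$$\xi(\alpha_ux)=[\alpha_u]\,\xi(x).\tag{2}$$

Return to the original random variables and put $(x_1,x_2,x_3)=(\xi(x),\xi(y),\xi(z))$. This triple is nearly uniform, and $X_{b_i}\equiv x_i$. By (2), usually $x_2x_1^{-1}=[\alpha_u]$.

Since $W(\mathcal A,\mathcal B)=O(\varepsilon)$, auxiliary randomness lets us choose an index $u'$ from $v$ such that $(y,u')$ is nearly uniform and usually $\beta_vy=\alpha_{u'}y$. Then usually $x_3x_2^{-1}=[\alpha_{u'}]$. Fixing the auxiliary randomness shows that $x_3x_2^{-1}$ is usually a function of $v$. In the same way $x_3x_1^{-1}$ is usually a function of $w$. Lemma 2.4 gives the three reverse determinations. ∎

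### 3.2. The automorphisms

**Lemma 3.3.** *For every point $p=s_i$ there is $\theta_p\in\operatorname{Aut}(N)$ with $X_p\equiv x_{i+1}\theta_p(x_i)^{-1}$.*

*Proof.* By cyclic symmetry assume $i=1$. The variable $X_p$ is usually a function $F_p(x_1,x_2)$.

Let $c$ be the variable at $(s^{-1})_2$. By Lemma 2.3, usually $x_3=\psi_c(x_2)$ for some bijections $\psi_c$ of $N$. The points $s_1,(s^{-1})_2,e_3$ are collinear. So $F_p(x_1,x_2)$ is usually a function of $c$ and $x_1\psi_c(x_2)^{-1}$. The triple $(x_1,x_2,c)$ is nearly uniform, so we may fix a value of $c$. With Lemma 2.4 we obtain a bijection $\psi$ such that
$$X_p\equiv x_1\psi(x_2)^{-1}.$$
The line $\{s_1,e_2,(s^{-1})_3\}$ similarly gives a bijection $\chi$ with $X_p\equiv\chi(x_1)x_2^{-1}$.

Hence usually $x_1\psi(x_2)^{-1}=f(\chi(x_1)x_2^{-1})$ for some function $f$. After a change of variables, for uniform $g,h\in N$ we usually have
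$$\chi^{-1}(gh)=f(g)\psi(h).$$
Apply this to the pairs $(g,kh)$ and $(gk,h)$, and fix a suitable $g$. With $\lambda_0(k)=f(g)^{-1}f(gk)$ we usually get $\psi(kh)=\lambda_0(k)\psi(h)$. Three applications of this identity show that usually $\lambda_0(kk')=\lambda_0(k)\lambda_0(k')$. By [BCLR08], $\lambda_0$ usually agrees with an endomorphism $\lambda$.

Fixing $h$, we find $a\in N$ such that usually $\psi(x)=\lambda(x)a$. Since $\psi$ is bijective, the image of $\lambda$ contains more than half of $N$. So $\lambda$ is an automorphism. For $\mu(x)=a^{-1}\lambda(x)a$ we obtain
$$X_p\equiv x_1\mu(x_2)^{-1}\equiv x_2\,\mu^{-1}(x_1)^{-1}.$$
Take $\theta_p=\mu^{-1}$. ∎

### 3.3. Exactness

*Proof of Theorem 3.1.* By Lemma 3.2 we may take $\theta_{e_i}=\mathrm{id}$. The group $N$ is nontrivial because $q\ge2$. Define $Y_{b_i}=x_i$ and $Y_p=x_{i+1}\theta_p(x_i)^{-1}$ for $p=s_i$, as functions on $N^3$. Their level sets are the left cosets of the subgroups
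$$K_{b_i}=\{g:g_i=1\},\qquad K_p=\{g:g_{i+1}=\theta_p(g_i)\},$$
each of index $|N|$. Put $K_A=\bigcap_{p\in A}K_p$. Under the uniform law on $N^3$, the variable $Y_A$ is uniform on $[N^3:K_A]$ values.

For a basis $B$, the variable $X_B$ is nearly uniform and is usually a function of $Y_B$. Hence $[N^3:K_B]\ge(1-O(\delta))q^3>|N|^3/2$, which forces $K_B=1$. Extending an independent set $I$ to a basis now shows that $[N^3:K_I]=|N|^{|I|}$.

For a collinear triple $p,p',p''$, the variable $Y_{p''}$ is usually a function of $Y_p$ and $Y_{p'}$. Given these two, it is uniform on $[K_{\{p,p'\}}:K_{\{p,p',p''\}}]$ values. So this index is one. It follows that $[N^3:K_A]=|N|^{r(A)}$ for every $A$.

For $A=\{s_1,s'_2,s''_3\}$, the group $K_A$ is isomorphic to the fixed subgroup of $\theta_{s''_3}\theta_{s'_2}\theta_{s_1}$. So this composite is the identity exactly when $A$ is a line. The two lines used in Lemma 3.3 give $\theta_{(s^{-1})_2}=\theta_{s_1}^{-1}=\theta_{(s^{-1})_3}$. By cyclic symmetry, $\theta_{s_i}$ does not depend on $i$. This proves (a) and (b). ∎

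## 4. Partial Dowling geometries of simplicial complexes

Fix a finitely presented group $\Gamma$ and a nonempty word $w_0$ in its generators. An *empty triangle* of a simplicial complex is a set of three pairwise adjacent vertices that is not a face.

### 4.1. The construction

**Lemma 4.1.** *One can compute a finite connected simplicial complex $\Sigma$ with $\pi_1(\Sigma)\cong\Gamma$ that has exactly one empty triangle $\Delta$, and in which $\Delta$ represents the conjugacy class of $w_0$.*

*Proof.* Attach one end of a cylinder to the presentation complex along $w_0$. Triangulate, and subdivide barycentrically. There are now no empty triangles, and the free end is an induced cycle with at least six edges.

Cut this cycle into three arcs $I_1,I_2,I_3$ with at least two edges each. Cone off $I_i$ with a new vertex $p_i$. Add the three faces consisting of $p_i$, $p_{i+1}$ and the common endpoint of $I_i$ and $I_{i+1}$. This attaches an annulus, and the only empty triangle is $\Delta=\{p_1,p_2,p_3\}$. ∎

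**Construction 4.2.** Let $S$ consist of $e$ and the oriented edges $(uv)$ of $\Sigma$, with $(uv)^{-1}=(vu)$. Let $R$ consist of all orderings of $s,s^{-1},e$ for $s\in S$, and of all words $(uv)(vw)(wu)$ for which $\{u,v,w\}$ is a two-dimensional face. This is a symmetric triangular presentation. Denote its partial Dowling geometry by $M(\Gamma,w_0)$.

**Proposition 4.3.** *If $M(\Gamma,w_0)$ has an $\varepsilon_1$-representation, then $w_0$ is nontrivial in a finite quotient of $\Gamma$.*

*Proof.* Theorem 3.1 labels the oriented edges by elements of the finite group $\operatorname{Aut}(N)$. Opposite edges have inverse labels, and the product around each face is trivial. Multiplying labels along closed paths therefore defines a homomorphism on $\pi_1(\Sigma)$. The product around $\Delta$ is nontrivial by Theorem 3.1(b). ∎

### 4.2. Linear realizations

**Lemma 4.4.** *Let $\ell$ be a prime, $B\ge 1$ an integer, and $\mathcal W$ a finite set of nontrivial elements of a finitely generated free group $F$. There are a finite field $k$ of characteristic $\ell$ and a homomorphism $\sigma:F\to\mathrm{SL}_2(k)$ such that, for each $w\in\mathcal W$, the multiplicative order of each eigenvalue of $\sigma(w)$ has a prime factor larger than $B$.*

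*Proof.* By Borel's theorem, the trace of each $w\in\mathcal W$ is a nonconstant function on $\operatorname{Hom}(F,\mathrm{SL}_2)$. This is a rational variety over $\mathbb F_\ell$. So for every large prime $j>B$ it has a point $\sigma$ over $k=\mathbb F_{\ell^j}$ at which none of these traces lies in $\mathbb F_\ell$.

Let $\lambda$ be an eigenvalue of $\sigma(w)$, of order $o$. Since $\lambda+\lambda^{-1}$ has degree $j$ over $\mathbb F_\ell$, the degree of $\lambda$ is divisible by $j$. That degree divides $\varphi(o)$, so $o$ has a prime factor at least $j$. ∎

**Definition 4.5.** A *model of defect $D$* for $(\Gamma,w_0)$ is a homomorphism $\rho$ from the free group on the generators of $\Gamma$ to $\mathrm{GL}(V_0)$, where $V_0\neq0$ is finite dimensional over a finite field, such that:

- $\operatorname{rk}(\rho(w)-1)\le D$ for every defining relator $w$;
- $\rho(w_0)-1$ is invertible.

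For linear maps $T_p$ with a common domain, write $T_A=(T_p)_{p\in A}$.

**Proposition 4.6.** *Let $M=M(\Gamma,w_0)$, let $\ell$ be a prime, and let $B\ge 1$. There are a finite field $k_1$ of characteristic $\ell$, a constant $C$, and an integer $P>1$ with all prime factors larger than $B$, for which the following holds.*

*Let $\rho$ be a model of defect $D$ over a finite field $k\supseteq k_1$, whose image has order prime to $P$. Put $V=V_0\otimes k^2$. Then there are surjective linear maps $T_p:V^3\to V$, with $T_E$ injective, such that*
$$\bigl|\operatorname{rk}T_A-r(A)\dim V\bigr|\le CD\qquad\text{for all }A\subseteq E.$$

*Proof.* We give each $s\in S$ two labels.

For the first, choose a spanning tree of $\Sigma$. Let $\omega(s)$ be a word in the generators of $\Gamma$ representing the loop defined by the edge $s$, and let $\omega(e)$ be empty. The product of these labels along a relator in $R$ is trivial in $\Gamma$. Around $\Delta$ it is conjugate to $w_0^{\pm1}$ in $\Gamma$.

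For the second, let $F$ be free on symbols $z_v$ indexed by the vertices. Put $z((uv))=z_uz_v^{-1}$ and $z(e)=1$. The map $z$ is injective. Free reduction shows that $z(s'')z(s')z(s)=1$ in only two cases:

- the letters are $e$ and a pair of mutually inverse letters;
- the word is $(uv)(vw)(wu)$ for three pairwise adjacent vertices.

Thus the product is trivial exactly when $s''s's$ lies in $R$ or runs around $\Delta$.

Apply Lemma 4.4 to all nontrivial elements of the forms $z(s')^{-1}z(s)$ and $z(s'')z(s')z(s)$. This gives $\sigma$ over a field $k_1$. Let $P$ be the product of the primes larger than $B$ that divide the order of one of the resulting eigenvalues. Define
$$L_s=\rho(\omega(s))\otimes\sigma(z(s)).$$

Consider a product $L=L_{s'}^{-1}L_s$ with $s\ne s'$, or $L=L_{s''}L_{s'}L_s$. There are three cases.

**Case 1: the product of the $z$-labels is nontrivial.** Each eigenvalue of $L$ is a product of a root of unity of order prime to $P$ and one of order not prime to $P$. So $L-1$ is invertible.

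**Case 2: $s''s's\in R$.** The product of the $\omega$-labels is a fixed product of conjugates of defining relators and their inverses. So $\operatorname{rk}(L-1)=O(D)$.

**Case 3: $s''s's$ runs around $\Delta$.** Now $L$ differs in rank $O(D)$ from a conjugate of $\rho(w_0)^{\pm1}\otimes1$. So $\dim\ker(L-1)=O(D)$.

The implied constants do not depend on $\rho$. Define
$$T_{b_i}(v_1,v_2,v_3)=v_i,\qquad T_{s_i}(v_1,v_2,v_3)=v_{i+1}-L_sv_i.$$
On each component of the graph of $A$, an element of $\ker T_A$ is determined by its value at one vertex. For a balanced component the possible values form a subspace of codimension $O(D)$, by Case 2. For any other component they form a subspace of dimension $O(D)$, because of a marked vertex or by Cases 1 and 3. The claim follows from (1). ∎

## 5. Models of bounded defect

Let $G$ be a finitely presented group and $h$ a word in its generators. With $[x,y]=xyx^{-1}y^{-1}$, put
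$$\Gamma=G*\langle a,t\mid ta^2t^{-1}a^{-3}\rangle*\langle y\rangle,\qquad g=[a,tat^{-1}],\qquad w_0=[hg,y].$$
The middle factor is the Baumslag–Solitar group $BS(2,3)$ [BS62].

**Lemma 5.1.** *If $w_0$ is nontrivial in a finite quotient of $\Gamma$, then $h$ is nontrivial in a finite quotient of $G$. Conversely, if $h$ is nontrivial in a finite quotient of $G$, then $(\Gamma,w_0)$ has a model of defect zero.*

*Proof.* In a finite quotient, the conjugate elements $a^2$ and $a^3$ have the same order. So the order of $a$ is prime to six. Then $a\in\langle a^3\rangle=t\langle a^2\rangle t^{-1}$, and hence $g=1$. Thus $w_0\ne1$ implies $h\ne1$.

Conversely, suppose $h$ has order $o>1$ in a finite quotient of $G$. Take the regular representation of that quotient over a finite field containing a primitive $o$-th root of unity $\zeta$. In a suitable basis, $h$ is a direct sum of blocks $\operatorname{diag}(1,\zeta,\dots,\zeta^{o-1})$. Let $y$ shift the basis of each block cyclically, and let $a$ and $t$ act trivially. Then $w_0$ acts as the scalar $\zeta\ne1$. ∎

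The next models exist for every pair $(G,h)$.

**Lemma 5.2.** *For each prime $\ell$ there is a finite field $k_0$ of characteristic $\ell$ with the following property. For every prime $n\ge5$, the pair $(\Gamma,w_0)$ has a model over $k_0$ of dimension $2n$ and defect two, whose image has order dividing $|\mathrm{SL}_2(k_0)|^n\,n(n-1)$.*

*Proof.* In the free group on $\alpha,\tau,\kappa$, consider the finitely many words
$$c=\alpha^{j_4}\tau\alpha^{j_3}\tau^{-1}\alpha^{j_2}\tau\alpha^{j_1}\tau^{-1}\alpha^{j_0},\qquad |j_i|\le3,\quad j_1j_2j_3\ne0.\tag{3}$$
Each is nontrivial, and so is $[c,\kappa]$. By Lemma 4.4 we may regard $\alpha,\tau,\kappa$ as matrices in some $\mathrm{SL}_2(k_0)$ for which every $[c,\kappa]-1$ is invertible.

Let $V_0$ be spanned by symbols $[m,v]$, with $m\in\mathbb Z$, linear in $v\in k_0^2$, subject to
$$[m+n,v]=[m,\alpha v].$$
This is a direct sum of $n$ planes, indexed by $\mathbb Z/n$. Let the generators of $G$ act trivially. For $m\in\mathbb Z$ and $0\le i<n$ put
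$$\rho(a)[m,v]=[m+1,v],\qquad\rho(t)[2i,v]=[3i,\tau v],\qquad\rho(y)[i,v]=[i,\kappa v].$$
The map $\rho(t)$ is well defined and invertible because $n$ is prime to six. Each generator permutes the planes by an affine map of $\mathbb Z/n$, and acts between them by elements of $\mathrm{SL}_2(k_0)$. This gives the claim on the order.

For $0\le i<n-1$, both $\rho(ta^2)$ and $\rho(a^3t)$ send $[2i,v]$ to $[3i+3,\tau v]$. They can differ on only one plane, so the defect is at most two.

It remains to compute $\rho(w_0)$. Both $a$ and $tat^{-1}$ translate $\mathbb Z/n$, so $\rho(g)$ preserves each plane. Follow $[x,v]$, with $0\le x<n$, through the letters of
$$g=a\,t\,a\,t^{-1}a^{-1}t\,a^{-1}t^{-1}$$
from right to left. Before each $t$ we rewrite the integer coordinate as $2i$, and before each $t^{-1}$ as $3i$, with $0\le i<n$. At the end we rewrite it as $x$. Each rewriting multiplies the vector by $\alpha^j$ with $|j|\le3$. The three middle rewritings have the forms
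$$2i-1=2i'+j_1n,\qquad3i'-1=3i''+j_2n,\qquad2i''+1=2i'''+j_3n.$$
These force $j_1,j_2,j_3\ne0$. Hence $\rho(g)[x,v]=[x,cv]$ for a word $c$ as in (3). On this plane $\rho(w_0)$ acts as $[c,\kappa]$. So $\rho(w_0)-1$ is invertible. ∎

## 6. The gap problem is undecidable

Choose $0<\varepsilon_0\le1/8$ with $\sqrt{2\varepsilon_0}\le\varepsilon_1$. Theorem 1.3 follows from Lemma 2.2(a) and Theorem 3.1(a).

*Proof of Theorem 1.2.* The algorithm forms $(\Gamma,w_0)$ as in Section 5 and outputs $M=M(\Gamma,w_0)$.

(a) Take the model of defect zero from Lemma 5.1. Apply Proposition 4.6 with $B$ equal to the order of its image, extending scalars as needed. We obtain $\operatorname{rk}T_A=r(A)\dim V$ for all $A$. So the images of the duals of the maps $T_p$ form a multilinear representation. The image of $T_E$ is an $M$-code of size $q^3$ with $q=|V|$. Direct sums give all powers of this $q$.

(b) Suppose $\operatorname{err}_M(q)<\varepsilon_0$ or $\operatorname{ex}_M(q)>(1-\varepsilon_0)q^3$. By Lemma 2.2(b), in either case $\operatorname{err}_M(q)\le2\varepsilon_0$. By Lemma 2.2(a), $M$ has an $\varepsilon_1$-representation. Proposition 4.3 and Lemma 5.1 show that $h$ is nontrivial in a finite quotient of $G$.

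(c) Fix a prime $\ell$ and take $k_0$ from Lemma 5.2. Apply Proposition 4.6 with $B=|\mathrm{SL}_2(k_0)|$ to get $k_1$ and $P$. Fix a finite field $k$ containing $k_0$ and $k_1$, with $|k|>2^{|E|}$.

The integer $P$ is odd and at least seven. So for primes $n\equiv-1\pmod P$, the image of the model in Lemma 5.2 has order prime to $P$. Every large $m\equiv-3\pmod{2P}$ is a sum of three such primes. The direct sum of the three corresponding models has dimension $2m$ and defect six. For each such $m$, Proposition 4.6 gives maps over $k$ with $\dim V=4m$ and
$$\bigl|\operatorname{rk}T_A-r(A)\dim V\bigr|\le C'\qquad\text{for all }A\subseteq E,\tag{4}$$
where $C'$ does not depend on $m$. Dualize, restrict scalars to $\mathbb F_\ell$, and then extend them. This shows that $M$ is almost multilinear over every field of characteristic $\ell$.

We now extract a code. Let $\bar A$ denote the closure of $A$. By (4), $\ker T_{\bar A}$ has codimension at most $2C'$ in $\ker T_A$. Choose a subspace $U_A\le V^3$ of codimension at most $2C'$ with $U_A\cap\ker T_A=\ker T_{\bar A}$. Put $U=\bigcap_AU_A$.

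If $u\in U$ and $A=\{p:T_pu=0\}$, then $u\in\ker T_{\bar A}$, so $A$ is a flat. Therefore $T_E(U)$ is an $M$-code. Its alphabet has size $q=|k|^{4m}$, and its size is at least $q^3$ times a positive constant independent of $m$.

Consecutive values of $|k|^{4m}$ have bounded ratio, and $\operatorname{ex}_M$ is nondecreasing. So for some $K$ we have $\operatorname{ex}_M(q)\ge2^{-K}q^3$ for all $q\ge2$. Lemma 2.2(b) gives $\operatorname{err}_M(q)\le K$.

The final assertion follows from Slobodskoi's theorem. ∎

*Proof of Corollary 1.4.* Consider a code for a direct sum $M\oplus M'$. Its projection to the first summand is an $M$-code, and each fibre gives an $M'$-code. Products of codes are codes, so $\operatorname{ex}_{M\oplus M'}=\operatorname{ex}_M\operatorname{ex}_{M'}$, as in [KT26, Proposition 5.4]. Take the direct sum of $k$ copies of the matroid of Theorem 1.2. ∎

**Remark 6.1.** The constant $\varepsilon_0$ is absolute, but our $K$ depends on the instance. We do not know whether Theorem 1.2 holds with an absolute $K$.

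## 7. Statistical secret sharing

For a simple matroid $M$ of rank three, let $\operatorname{Acc}(M)$ be the access structure on $E$ whose authorized sets are the spanning sets. Its minimal authorized sets are the bases.

**Lemma 7.1.** *The shares of an $\varepsilon$-ideal scheme for $\operatorname{Acc}(M)$ form an $O(\varepsilon)$-representation of $M$, with an absolute implied constant.*

*Proof.* Enlarge all share alphabets to size $\lfloor(1+\varepsilon)q\rfloor$, and call the secret $X_0$. Suppose $A$ is unauthorized and $A\cup\{p\}$ is authorized. Apply Lemma 2.4 with $U=X_p$, $V=X_0$ and $Z=X_A$. It shows that $X_p$ is $O(\varepsilon)$-uniform given $X_A$ and is $O(\varepsilon)$-determined by $(X_0,X_A)$.

In particular, each share in a basis is $O(\varepsilon)$-uniform given the other two. So the three shares are jointly within $O(\varepsilon)$ of uniform.

Now let $p,p',p''$ be collinear, and let $o$ be a point off their line. Up to error $O(\varepsilon)$:

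- $X_0$ is a function of $(X_p,X_{p'},X_o)$;
- $X_{p''}$ is a function of $(X_0,X_{p'},X_o)$;
- $X_o$ is independent of $(X_p,X_{p'},X_{p''})$.

Compose the two functions and fix a suitable value of $X_o$. Then $X_{p''}$ is $O(\varepsilon)$-determined by $(X_p,X_{p'})$. ∎

*Proof of Theorem 1.5.* Use $\operatorname{Acc}(M)$ for the matroid $M$ of Theorem 1.2. Suppose $h$ is trivial in all finite quotients of $G$. Then Lemma 7.1, Proposition 4.3 and Lemma 5.1 exclude $\varepsilon$-ideal schemes, for a small absolute $\varepsilon$.

To construct schemes, take maps satisfying (4) over a field with $|k|>2^{|E|}$, and put $c=\dim V$. Let $W_A\le(V^3)^*$ be the image of the dual of $T_A$. The intersection $W$ of the spaces $W_A$ over all spanning $A$ has dimension $3c-O(C')$. For nonspanning $A$ we have $\dim W_A\le2c+C'$.

Fewer than $|k|$ proper subspaces cannot cover $W$. So we can build, one vector at a time, a subspace $W_0\le W$ of dimension $c-O(C')$ that meets $W_A$ trivially for every nonspanning $A$.

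The dealer chooses a uniform $v\in V^3$. The secret is the restriction of $v$ to $W_0$, viewed as a linear functional, and participant $p$ receives $T_pv$. This scheme is perfect. Each share exceeds the secret by $O(C'\log|k|)$ bits, independently of $c$. This proves the promise in both cases.

If $h$ is nontrivial in a finite quotient, we may instead use the maps from Theorem 1.2(a), extending scalars if necessary. Then $C'=0$ and the scheme is ideal. Slobodskoi's theorem completes the proof. ∎

## References

- [Ayo53] R. Ayoub, *On Rademacher's extension of the Goldbach–Vinogradoff theorem*, Trans. Amer. Math. Soc. 74 (1953).
- [BCLR08] M. Ben-Or, D. Coppersmith, M. Luby and R. Rubinfeld, *Non-abelian homomorphism testing, and distributions close to their self-convolutions*, Random Structures Algorithms 32 (2008).
- [BD91] E. F. Brickell and D. M. Davenport, *On the classification of ideal secret sharing schemes*, J. Cryptology 4 (1991).
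- [BL08] A. Beimel and N. Livne, *On matroids and nonideal secret sharing*, IEEE Trans. Inform. Theory 54 (2008).
- [Bor83] A. Borel, *On free subgroups of semi-simple groups*, Enseign. Math. 29 (1983).
- [BS62] G. Baumslag and D. Solitar, *Some two-generator one-relator non-Hopfian groups*, Bull. Amer. Math. Soc. 68 (1962).
- [GL20] W. T. Gowers and J. Long, *Partial associativity and rough approximate groups*, Geom. Funct. Anal. 30 (2020).
- [KKP23] R. Kaboli, S. Khazaei and M. Parviz, *On ideal and weakly-ideal access structures*, Adv. Math. Commun. 17 (2023).
- [KT19] G. Kun and A. Thom, *Inapproximability of actions and Kazhdan's property (T)*, arXiv:1901.03963.
- [KT26] A. Kupavskii and N. Terekhov, *Almost entropic matroids and $(k,L)$-systems*, arXiv:2610.27892.
- [KY] L. Kühne and G. Yashfe, *On entropic and almost multilinear representability of matroids*, arXiv:2206.03465.
- [Mat99] F. Matúš, *Matroid representations by partitions*, Discrete Math. 203 (1999).
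- [Mat07] F. Matúš, *Two constructions on limits of entropy functions*, IEEE Trans. Inform. Theory 53 (2007).
- [Pre26] *Undecidability of bag query containment and unconditional linear information inequalities*, arXiv:2612.24918.
- [SA98] J. Simonis and A. Ashikhmin, *Almost affine codes*, Des. Codes Cryptogr. 14 (1998).
- [Slo81] A. M. Slobodskoi, *Undecidability of the universal theory of finite groups*, Algebra i Logika 20 (1981).
- [Yas25] G. Yashfe, *On the recognition problem for limits of entropy functions*, arXiv:2509.06302.
- [Zas91] T. Zaslavsky, *Biased graphs. II. The three matroids*, J. Combin. Theory Ser. B 51 (1991).
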